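# Thresholding the Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warmuth and Vishwanathan proved that linear combinations of $k$ embedded rows of an $n\times n$ Hadamard matrix predict its columns with average square loss at least $1-k/n$, for every embedding. They asked whether a similar bound holds when the predictions are thresholded. For Hadamard matrices and constant error, the lower bounds we know of reach only $k$ of order $\log n$.

We show that for every $n=2^m$ there is a Hadamard matrix on which every thresholded kernel predictor has error $\frac12-o(1)$ as long as $k=o(\sqrt{n\log n})$. This range exceeds even the $\sqrt n$ that Forster's theorem gives for predictors that make no errors. The result extends to every non-negative convex loss and every monotone transfer function. The exponent $\frac12$ is optimal for our matrices, and no polynomial bound holds for all Hadamard matrices.

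## 1 Introduction

A kernel algorithm maps each instance $x$ to a feature vector $\phi(x)$ and keeps its weight vector in the span of the embedded training instances. The feature space may be enormous, but $k$ examples make at most $k$ of its dimensions available.

Warmuth and Vishwanathan (2005) measured the cost of this restriction on the **Hadamard problem**. The instances are the rows of an $n\times n$ Hadamard matrix, and an unknown column supplies the labels. Multiplicative updates learn this problem from $O(\log n)$ examples. In contrast, Theorem 4 of that paper shows that weight vectors in the span of $k$ instances have square loss at least $1-k/n$, averaged over all instances and targets.

That theorem is tight, but it does not apply to classifiers, since a few large predictions can ruin the square loss while nearly all signs are right. Its authors named the thresholded case as their key open problem. They also conjectured an extension to convex losses.

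We prove lower bounds for both cases. For each $n=2^m\ge16$ we obtain one Hadamard matrix such that, for all $k$, all embeddings and all sets of $k$ instances, thresholded predictors have average error at least
$$\frac12-51\sqrt{\frac{k+1}{\sqrt{n\log n}}}.$$
In the same range of $k$, the average of any non-negative convex loss stays close to that of the best constant prediction on balanced labels.

The matrix is the usual recursive (Sylvester) matrix, with its columns reordered at random inside each block of rows. The reordering preserves orthogonality and uses about $n\log n$ random bits. We show that the matrix is almost evenly covered by submatrices of side about $\sqrt{n\log n}$, each of which behaves like a matrix of independent signs.

The result falls short of a linear bound, and it does not replace $1-k/n$ for the square loss of unthresholded predictions. It also requires a suitable Hadamard matrix. This is unavoidable: in Section 6 we show that the number of examples needed can be $n^{\gamma+o(1)}$ for any $\gamma\in[0,\frac12]$, depending on the matrix.

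**Related Work:** Forster (2002) showed that a matrix with exactly the signs of a Hadamard matrix has rank at least $\sqrt n$. For the Sylvester matrix, Alman and Williams (2017) obtained a lower bound of order $1/k$ on the fraction of wrong signs. Bindua et al. (2026) prove an $\Omega(\log n)$ dimension bound at constant error, in a model where the distribution may depend on the target. They also give an $n^{o(1)}$ upper bound, following Alman and Williams. Cao et al. (2026) prove constant error up to rank $2^{\sqrt{\log n}}$, but they count every entry that differs from its label as an error, even if its sign is right. Kamath et al. (2020) discuss why strong bounds for thresholded predictors on explicit problems would imply circuit lower bounds.

For the absolute loss, Malykhin (2026) gives a bound of order $\min\{1,\sqrt n/k\}$, for $k\le n/2$, for all uniformly bounded orthonormal systems. On our matrices this loss remains $1-o(1)$ beyond $k=\sqrt n$. The conjectured bound $1-k/n$ fails for the absolute loss on the Sylvester matrix (Malykhin, 2022).

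For matrices with independent entries, Dereziński and Warmuth (2014) proved linear bounds for a large class of losses. Such matrices can also be handled by counting sign patterns (Alon et al., 1985; Ben-David et al., 2002; Srebro et al., 2004). They have $n^2$ random bits and are not orthogonal.

We use the same counting, together with the packing and chaining arguments of Dudley (1978). The idea of covering a structured random matrix by small submatrices that contain many of its random bits comes from Goldreich and Tal (2018), who studied the rigidity of Toeplitz matrices. Our matrices are instances of the generalized tensor product of Hosoya and Suzuki (2003) and Diţă (2004).

## 2 Shuffled Hadamard Matrices and Sign Patterns

We write $\log$ for the binary logarithm and $\langle\mathbf A,\mathbf B\rangle$ for the sum of the entrywise products of two matrices. The threshold function is $\sigma(z)=+1$ for $z>0$ and $\sigma(z)=-1$ otherwise. It acts on matrices entrywise.

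Let $\mathbf G$ be any Hadamard matrix of order $s\ge1$. Let $p=2^d$ with $d\ge1$, and put $n=sp$. Rows are indexed by pairs $(a,u)\in[s]\times\mathbb F_2^d$ and columns by pairs $(j,b)\in[s]\times[p]$. Given bijections $\pi_1,\dots,\pi_s:[p]\to\mathbb F_2^d$, the *shuffled Hadamard matrix* is
$$H_{(a,u),(j,b)}=G_{a,j}\,(-1)^{u\cdot\pi_a(b)}. \tag{1}$$
The dot product of rows $(a,u)$ and $(a',u')$ equals
$$\Big(\sum_jG_{a,j}G_{a',j}\Big)\Big(\sum_b(-1)^{u\cdot\pi_a(b)+u'\cdot\pi_{a'}(b)}\Big).$$
The first factor vanishes if $a\ne a'$. The second vanishes if $a=a'$ and $u\ne u'$. Thus $\mathbf H$ is a Hadamard matrix for every choice of the bijections.

We call the $p$ columns with a given $j$ a *group*. Our bounds are governed by
$$\Delta=\min\{sd,\;p\}.$$
For $n=2^m$ with $m\ge4$, the *balanced choice* takes $p$ to be the largest power of two not exceeding $\sqrt{nm}$, and $\mathbf G$ to be the Sylvester matrix of order $n/p$. Then $p>\frac12\sqrt{nm}\ge\sqrt n$, so $d>m/2$. Also $s\ge\sqrt{n/m}$. Hence
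$$\tfrac12\sqrt{n\log n}\;\le\;\Delta\;\le\;p\;\le\;\sqrt{n\log n}. \tag{2}$$

In place of the singular value decomposition we use the following theorem.

**Theorem 1 (Warren, 1968).** *Let $P_1,\dots,P_\ell$ be real polynomials of degree at most two in $v$ variables, where $\ell\ge v$. On the points where none of them vanishes, the vector of their signs takes at most $(8e\ell/v)^v$ values.*

The same bound holds for the vectors $(\sigma(P_1),\dots,\sigma(P_\ell))$ on all of $\mathbb R^v$. To see this, pick one point for each such vector. Then subtract from every polynomial a positive constant smaller than all positive values attained at these points.

## 3 No Threshold Leads to Small Error

Call a random matrix $\mathbf X$ *sub-Gaussian* if
$$\mathbb E\exp\langle\mathbf X,\mathbf C\rangle\le\exp\|\mathbf C\|_F^2\qquad\text{for every real matrix }\mathbf C\text{ of the same shape}.$$
We first show that one random bijection yields $dp$ signs with this property. We then show that a sub-Gaussian matrix is nearly uncorrelated with every thresholded matrix of low rank.

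**Lemma 1.** *Let $\pi:[p]\to\mathbb F_2^d$ be a uniformly random bijection and let $u_1,\dots,u_d$ be a basis of $\mathbb F_2^d$. Then the $d\times p$ matrix $X_{l,b}=(-1)^{u_l\cdot\pi(b)}$ is sub-Gaussian.*

*Proof.* The columns of $\mathbf X$ list $\{\pm1\}^d$ in uniformly random order. Condition on all rows other than row $l$. The columns then fall into pairs $\{b,b'\}$ that agree in those rows. On each pair, row $l$ equals $(+1,-1)$ or $(-1,+1)$, and these choices are independent and uniform. So the conditional expectation of $\exp\sum_bC_{l,b}X_{l,b}$ is
$$\prod_{\{b,b'\}}\cosh(C_{l,b}-C_{l,b'})\le\exp\sum_{\{b,b'\}}\tfrac12(C_{l,b}-C_{l,b'})^2\le\exp\sum_bC_{l,b}^2 .$$
By averaging, the same bound holds when we condition only on rows $1,\dots,l-1$. Applying it for $l=d,d-1,\dots,1$ proves the lemma. ■

**Lemma 2.** *Let $\mathbf X$ be a sub-Gaussian $N_1\times N_2$ matrix and let $r\ge1$ be an integer. Put $N=N_1N_2$, $v=r(N_1+N_2)$ and*
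$$Z=\frac1N\max_{\operatorname{rank}\mathbf M\le r}|\langle\mathbf X,\sigma(\mathbf M)\rangle|.$$
*Then $\ln\mathbb E\,e^{\lambda Z}\le30v+20\lambda^2/N$ for all $\lambda\ge0$.*

*Proof.* Let $\mathcal S$ be the set of matrices $\sigma(\mathbf M)$ with $\operatorname{rank}\mathbf M\le r$. Each such $\mathbf M$ is the product of an $N_1\times r$ matrix and an $r\times N_2$ matrix, so its entries are quadratic polynomials in $v$ variables. By Theorem 1, the members of $\mathcal S$ show at most $(8e\ell/v)^v$ patterns on any list of $\ell\ge v$ positions.

We begin with a packing bound. Let $0<\delta\le1$, and suppose that any two members of $\mathcal P\subseteq\mathcal S$ differ in more than $\delta N$ positions. Write $|\mathcal P|=e^{hv}$. We claim that
$$h\le2\ln(24e/\delta). \tag{3}$$
We may assume $h>1$. Draw $\ell=\lceil2hv/\delta\rceil$ positions independently and uniformly, and note that $v\le\ell\le3hv/\delta$. Two given members of $\mathcal P$ agree on all these positions with probability at most $e^{-\delta\ell}\le|\mathcal P|^{-2}$. So some list of $\ell$ positions distinguishes all members of $\mathcal P$. Therefore
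$$h\le\ln(8e\ell/v)\le\ln(24e/\delta)+\ln h\le\ln(24e/\delta)+h/2,$$
which is (3).

For $i\ge1$ let $\mathcal P_i$ be a maximal such set for $\delta=4^{-i}$. By (3), $\ln|\mathcal P_i|\le(3i+9)v$. By maximality, each $\mathbf S\in\mathcal S$ differs from some $\mathbf S_i\in\mathcal P_i$ in at most $4^{-i}N$ positions. Fix $I\ge1$ with $4^{-I}N<1$ and set $\mathbf S_0=\mathbf 0$. Then $\mathbf S_I=\mathbf S$, so
$$\mathbf S=\sum_{i=1}^I(\mathbf S_i-\mathbf S_{i-1}),\qquad\|\mathbf S_i-\mathbf S_{i-1}\|_F^2\le20\cdot4^{-i}N.$$
For $i=1$ the squared norm is $N$. For $i\ge2$ the bound holds because the two sign matrices differ in at most $5\cdot4^{-i}N$ positions.

Let $\mathcal D_i$ consist of the matrices $\pm(\mathbf S_i-\mathbf S_{i-1})$ as $\mathbf S$ varies. Then
$$\ln|\mathcal D_i|\le\ln2+(3i+9)v+(3i+6)v\le(6i+18)v.$$
Put $Z_i=\frac1N\max_{\mathbf D\in\mathcal D_i}\langle\mathbf X,\mathbf D\rangle$, so that $Z\le\sum_iZ_i$. Bounding the maximum of exponentials by their sum and using the sub-Gaussian property gives
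$$\ln\mathbb E\,e^{2^i\lambda Z_i}\le(6i+18)v+20\lambda^2/N.$$
Finally, Hölder's inequality with exponents $2^i$ gives
$$\ln\mathbb E\,e^{\lambda Z}\le\sum_{i=1}^I2^{-i}\big((6i+18)v+20\lambda^2/N\big)\le30v+20\lambda^2/N. \qquad ■$$

We apply these lemmas to submatrices of $\mathbf H$. Let $\mathcal M_r$ be the set of real $n\times n$ matrices in which each group of columns has rank at most $r$. It contains all matrices of rank at most $r$. We call the matrix (1) *hard* if
$$\frac1{n^2}\,|\langle\mathbf H,\sigma(\mathbf M)\rangle|\le72\sqrt{r/\Delta}\qquad\text{for all }r\ge1\text{ and all }\mathbf M\in\mathcal M_r. \tag{4}$$

**Theorem 2.** *If $\pi_1,\dots,\pi_s$ are independent uniformly random bijections, then $\mathbf H$ is hard with probability at least $1-2e^{-2\Delta}>0$.*

*Proof.* For a group $j$ and an ordered basis $U=(u_1,\dots,u_d)$ of $\mathbb F_2^d$, let $\mathbf X^{j,U}$ be the submatrix of $\mathbf H$ on the $sd$ rows $(a,u_l)$ and the $p$ columns of group $j$. It is a stack of $s$ independent matrices of the kind in Lemma 1, each multiplied by a fixed sign $G_{a,j}$. Hence it is sub-Gaussian.

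Fix $r$. Let $Z^{j,U}$ be the variable of Lemma 2 for this submatrix, where now $N=sdp$ and $v=r(sd+p)$. Let $W_r$ be the average of $Z^{j,U}$ over all $j$ and $U$.

Every non-zero vector belongs to the same number of ordered bases. So the submatrices cover all entries in rows with $u\ne0$ equally often. The rows with $u=0$ contain a fraction $1/p$ of the entries. A matrix $\mathbf M\in\mathcal M_r$ has rank at most $r$ on each submatrix, and therefore
$$\frac1{n^2}\,|\langle\mathbf H,\sigma(\mathbf M)\rangle|\le W_r+\frac1p. \tag{5}$$

The variables $Z^{j,U}$ are dependent, but convexity of the exponential and Lemma 2 still give $\ln\mathbb E\,e^{\lambda W_r}\le30v+20\lambda^2/N$. Take $\eta=50\sqrt{v/N}$ and $\lambda=\eta N/40$. By Markov's inequality,
$$\Pr[W_r>\eta]\le\exp\big(30v-\eta^2N/80\big)\le e^{-v}\le e^{-2r\Delta}.$$
The sum of these probabilities over $r\ge1$ is at most $2e^{-2\Delta}$. Since $v/N=r/p+r/(sd)\le2r/\Delta$, we have $\eta\le71\sqrt{r/\Delta}$. Also $1/p\le\sqrt{r/\Delta}$. Thus (5) implies (4) whenever none of these events occurs. ■

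We can now state the main result.

**Theorem 3.** *Let $\mathbf H$ be hard. Take any embedding $\phi$ of its rows and any $k$ rows $x_1,\dots,x_k$. For each column $c$, take any $\mathbf w_c\in\operatorname{span}\{\phi(x_1),\dots,\phi(x_k)\}$ and any bias $\beta_c\in\mathbb R$. Let $e_c$ be the fraction of all $n$ rows $x$ with $\sigma(\langle\mathbf w_c,\phi(x)\rangle+\beta_c)\ne H_{x,c}$. Then*
$$\frac1n\sum_ce_c\ge\frac12-36\sqrt{\frac{k+1}\Delta}.$$
*In particular, for every $n=2^m\ge16$ there is a Hadamard matrix of order $n$ for which this average is always at least*
$$\frac12-51\sqrt{\frac{k+1}{\sqrt{n\log n}}}.$$

The matrix is fixed first. The embedding and the training rows may be chosen with full knowledge of it, and the coefficients may depend on the target in any way. No bound on norms or margins is assumed.

*Proof.* Let $M_{x,c}=\langle\mathbf w_c,\phi(x)\rangle+\beta_c$. Each column of $\mathbf M$ is a linear combination of the all-ones vector and the $k$ vectors $(\langle\phi(x_t),\phi(x)\rangle)_x$. So $\mathbf M\in\mathcal M_{k+1}$. The average error equals $\frac12-\frac1{2n^2}\langle\mathbf H,\sigma(\mathbf M)\rangle$, and (4) gives the first bound. For the second, apply Theorem 2 with the balanced choice, and use (2) and $36\sqrt2<51$. ■

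The proof also allows a different embedding and different training rows for each group. In other words, the learner may be told the group of the target in advance. In that model our range of $k$ is optimal up to a constant factor for the balanced choice. Indeed, embed each row as its $p$ entries in the given group. The $p$ rows $(1,u)$ then span $\mathbb R^p$, and each target in the group is a coordinate. So $k=p\le\sqrt{n\log n}$ instances give error zero.

Inequality (4) also shows that $\sigma(\mathbf M)=\mathbf H$ forces $\operatorname{rank}\mathbf M\ge\Delta/72^2$.

**Corollary 1.** *There are Hadamard matrices of order $n=2^m$ with sign-rank $\Omega(\sqrt{n\log n})$.*

## 4 Other Losses Do Not Help

Call a loss $L:\{\pm1\}\times\mathbb R\to[0,\infty)$ *quasi-convex* if every set $I_{y,\tau}=\{z:L(y,z)\le\tau\}$ is an interval, possibly empty or unbounded. This includes all non-negative convex losses. The property is preserved when the prediction first passes through a monotone transfer function, such as a sigmoid or a clipping. Let
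$$L_0=\inf_z\tfrac12\big(L(1,z)+L(-1,z)\big)$$
be the optimal loss for predicting a fair coin.

**Theorem 4.** *In the setting of Theorem 3, every quasi-convex loss satisfies*
$$\frac1{n^2}\sum_{x,c}L\big(H_{x,c},\langle\mathbf w_c,\phi(x)\rangle+\beta_c\big)\ge L_0\Big(1-144\sqrt{\frac{k+1}\Delta}\Big).$$

*Proof.* Let $\mathbf M$ be as before, put $\eta=72\sqrt{(k+1)/\Delta}$, and write $\operatorname{avg}$ for the average over $x$ and $c$. The matrix $\mathbf M$ has finitely many entries. So for any interval $I$ there are reals $\theta\le\theta'$ such that
$$\mathbf 1[M_{x,c}\in I]=\tfrac12\big(\sigma(M_{x,c}-\theta)-\sigma(M_{x,c}-\theta')\big)\qquad\text{for all }x,c.$$
Subtracting a constant only changes the biases, so both shifted matrices lie in $\mathcal M_{k+1}$. By (4),
$$\big|\operatorname{avg}H_{x,c}\mathbf 1[M_{x,c}\in I]\big|\le\eta. \tag{6}$$

Truncate the loss by setting $f_y(z)=\min\{L(y,z),2L_0\}$. Then $f_1(z)+f_{-1}(z)\ge2L_0$ for all $z$. This follows from the definition of $L_0$ if neither term is truncated, and from non-negativity otherwise. Consequently
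$$L(y,z)\ge f_y(z)\ge L_0+\frac y2\big(f_1(z)-f_{-1}(z)\big)=L_0+\frac y2\int_0^{2L_0}\big(\mathbf 1[z\in I_{-1,\tau}]-\mathbf 1[z\in I_{1,\tau}]\big)\,d\tau.$$
Substitute $y=H_{x,c}$ and $z=M_{x,c}$, and average. By (6), the last term contributes at least $-2L_0\eta$. ■

The conjecture of Warmuth and Vishwanathan concerns convex losses with $L(y,z)\ge1$ whenever $|y-z|\ge1$. If such a loss satisfies $L(-y,-z)=L(y,z)$, then convexity gives $L_0=L(1,0)\ge1$. For the balanced choice, Theorem 4 therefore gives average loss at least $1-o(1)$ when $k=o(\sqrt{n\log n})$. The hinge loss also has $L_0=1$, and the logistic loss has $L_0=\ln2$.

## 5 Random and On-line Examples

Theorems 3 and 4 hold for every set of $k$ rows. They therefore hold in expectation whenever the rows and the embedding are drawn independently of the target, with or without replacement.

We also obtain a mistake bound. Kivinen et al. (1997) proved such bounds for Perceptron-like algorithms that work with the original instances. The next theorem allows any kernel.

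**Theorem 5.** *Let $\mathbf H$ be hard, fix any embedding, and present $T$ independent uniformly random rows. Before each trial, the learner chooses a bias and a linear combination of the embedded past instances, and it predicts by thresholding. Then for some target its expected number of mistakes is at least*
$$T\Big(\frac12-36\sqrt{T/\Delta}\Big).$$

*Proof.* Fix the learner's random choices and the first $t-1$ instances. For each target, these determine the hypothesis of trial $t$. The next instance is uniform. By Theorem 3, the probability of a mistake, averaged over targets, is at least $\frac12-36\sqrt{t/\Delta}$. Take expectations, sum over $t\le T$, and choose a target that attains at least the average. ■

With the balanced choice and $T=\lfloor\Delta/144^2\rfloor$, this gives $\Omega(\sqrt{n\log n})$ mistakes. The Halving algorithm, which thresholds the uniform weight vector on the columns still consistent with the labels, makes at most $\log n$ (Littlestone, 1988).

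## 6 When the Span Suffices

We now show that about $s$ examples suffice for any matrix of the form (1), even with a single embedding fixed in advance. The construction interpolates a parity on the likely Hamming weights, as in Alman and Williams (2017).

**Theorem 6.** *Let $\mathbf H$ have the form (1) and let $0<\varepsilon<1$. Put $D=\lfloor\sqrt{2d\ln(2/\varepsilon)}\rfloor$ and $K=s(d+1)^D$. There is an embedding with the following property. For each target, the span of $t$ independent uniformly random embedded rows contains a weight vector whose thresholded predictions have expected error at most $\varepsilon+K/(t+1)$.*

*Proof.* View $u$ as a vector in $\{0,1\}^d$. The features of row $(a,u)$ are
$$\mathbf 1[a=a']\prod_{l\in R}u_l\qquad(a'\in[s],\ R\subseteq[d],\ |R|\le D).$$
There are at most $K$ of them.

Fix a target $(j,b)$ and a block $a$. The label of $(a,u)$ is $G_{a,j}(-1)^z$, where $z$ is the sum of the bits of $u$ on the support of $\pi_a(b)$. By Hoeffding's inequality, $z$ is within $\sqrt{(d/2)\ln(2/\varepsilon)}$ of its mean for all but a fraction $\varepsilon$ of the vectors $u$. This range contains at most $D+1$ integers, so some polynomial in $z$ of degree at most $D$ equals the label throughout it. Since $u_l^2=u_l$, that polynomial is a linear combination of the features of block $a$. Combining the blocks gives a weight vector $\mathbf w$ that predicts the label exactly on all but a fraction $\varepsilon$ of the rows.

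Project $\mathbf w$ orthogonally onto the span of the embedded training rows. This leaves the prediction unchanged on every row whose embedding lies in that span. Among any $t+1$ vectors in a space of dimension at most $K$, at most $K$ lie outside the span of the others. By symmetry, a fresh random row lies outside the span of the training rows with probability at most $K/(t+1)$. ■

**Corollary 2.** *For every $\gamma\in[0,\frac12]$ there are Hadamard matrices of order $n=2^m$ with the following property. With the best embedding and coefficients, the number of random examples that thresholded kernel predictors need for expected error at most $\frac14$ on every target is $n^{\gamma+o(1)}$.*

*Proof.* Take a hard matrix with $s=2^{\lfloor\gamma m\rfloor}$. Then $p\ge s$, so $\Delta\ge s$, and Theorem 3 requires $k+1\ge\Delta/144^2$. Conversely, apply Theorem 6 with $\varepsilon=\frac18$ and $t=8K=s\cdot2^{O(\sqrt m\log m)}$. ■

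All these matrices have the same singular values and the same optimal square loss, so the spectrum does not determine how hard they are to classify. The Sylvester matrix is the case $s=1$, where $n^{o(1)}$ examples suffice. For the balanced choice, Theorem 6 gives $n^{1/2+o(1)}$, which matches the exponent in Theorem 3.

## 7 Conclusion

On suitable Hadamard problems, algorithms that stay in the span need $\Omega(\sqrt{n\log n})$ examples. This holds for every kernel, for thresholded predictions, and for convex losses, while multiplicative updates need only $O(\log n)$ examples.

It remains open whether some Hadamard matrix requires $n^{1-o(1)}$ examples. Our argument cannot show this with the present supply of matrices. A sub-Gaussian $\Delta\times\Delta$ sign matrix takes any given value $\mathbf S$ with probability at most $e^{-\Delta^2/4}$, as one sees by putting $\mathbf C=\mathbf S/2$ in the definition. The family (1) has only $2^{O(n\log n)}$ members for each $\mathbf G$, so it cannot have such submatrices of side larger than $O(\sqrt{n\log n})$. Finding explicit hard bijections is also open.
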